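# Side Payments Chosen by Competing Content Providers: How Far from the First Best?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the welfare loss that arises when content providers (CPs) choose the per-click side payments, of either sign, that they make to monopolist access providers (ISPs). Networks are given. CPs decide simultaneously on entry, content and payments, with arbitrary investment costs. ISPs then set prices, and each user picks at most one content. User values are independent across contents and have continuous, log-concave tails.

We prove that in every equilibrium, pure or mixed, total welfare is at least the first-best welfare of the same economy with a fraction $e^{-2}$ of its users. This holds for any numbers of CPs and ISPs. The constant is tight, and it becomes $e^{-1}$ under perfectly competitive access. No positive constant works for neutrality, for payments fixed by a formula in the advertising rate, or for payments set by arbitrarily many ISPs. With a single ISP and exponential demand, the guarantee extends to network investment, with constant $1/(2e^2)$.

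## I. Introduction

Economic models of network neutrality usually compare a ban on side payments with a regime in which ISPs set them [2]–[4]. Maillé and Schwartz [1] proposed a third option: leave the choice to CPs. In a symmetric model with exponential demand they showed that CPs may willingly pay. They also found numerically that this can raise entry, investment and user welfare. Their ranking of the regimes depends on parameters that are hard to estimate, and they conclude with a call for caution.

We ask what a regulator can guarantee without knowing those parameters. The question is most pressing when CPs compete for the same users. Payments can then serve to take users from rivals, entry can dissipate advertising revenue, and an ISP may price a newcomer high to protect its earnings on other content.

Our main result (Proposition 2) limits the combined damage. Let $W^*(\lambda)$ be the welfare achieved by a planner who controls entry, content and prices, and bears the same costs, but has only a fraction $\lambda$ of the users. Suppose that networks are given, that values are independent with continuous log-concave tails, and that CPs commit to their payments when they choose their content. Then every equilibrium satisfies
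$$\text{ISP profits}+\text{CP profits net of investments}\ \ge\ W^*(e^{-2}).$$
For each $\lambda>e^{-2}$ there is an instance with zero equilibrium welfare and $W^*(\lambda)>0$. The two regimes usually compared have no such guarantee for any $\lambda>0$. This is a ranking of worst cases, not of every instance.

Several lines of work are close to ours. Ma [5] lets CPs subsidize their users' access charges and studies the effects on utilization, revenue and welfare. Spence [6] and Mankiw and Whinston [7] identified the biases of market entry and product selection. Kremer and Snyder [8] relate worst-case entry and pricing distortions to the share of surplus that a monopolist can extract, a share that is at least $1/e$ under log-concavity [9], [10]. Perakis and Roels [11] bound the loss from double marginalization in supply chains. Bai *et al.* [12] obtain a tight factor $e^2$ for the utility of a *single* principal who reaches identically distributed agents through an intermediary, under a monotone hazard rate. Welfare bounds for competing sellers with given products and no intermediary appear in [13], [14].

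Thus the number $e^2$ is already known for a lone upstream firm. What we add is that the same constant governs the whole industry, with any number of asymmetric rivals, a multi-product gatekeeper, and arbitrary entry and investment costs. The comparison with a handicapped planner is borrowed from Roughgarden and Tardos [15], and summing over deviations is the smoothness method [16], [17]. The new ingredient is a sharp bound on what an entrant can earn against rival offers that it does not observe, when the ISP reprices its entire catalog in response (Proposition 1).

Section II presents the model and Section III the main result. Section IV treats ISP competition and ISP investment, Section V examines the other regimes, and Section VI concludes. The Appendix proves the entrant bound.

## II. Model

There are $M$ potential CPs, indexed by $m$, and $N$ markets, indexed by $n$. Market $n$ has a mass $\mu_n>0$ of users, each making at most one click, and is served by a monopolist, ISP $n$. One firm may own several markets. A person with several needs counts as a user in several markets.

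### A. Payment structure

For each click on content $m$ in market $n$, the CP earns advertising revenue $a_m(n)$ and pays the ISP $q_m(n)\le a_m(n)$. The user pays the ISP $p_n(m)$. As in [1], both $q_m(n)$ and $p_n(m)$ may be negative. We work with the CP's *margin* and the ISP's *markup*,
$$r_{n,m}=a_m(n)-q_m(n),\qquad s_{n,m}=p_n(m)+q_m(n).$$
Both range over $[0,\infty]$, where $\infty$ means that the content is not offered. Ruling out negative markups costs the ISP nothing, since withdrawing a content can only increase the clicks on the others.

### B. Content and demand

CP $m$ chooses a *project* $c_m$ from an arbitrary set, at a cost $K_m(c_m)\ge0$ that includes any entry cost. One project is to stay out, with no cost and no clicks.

The project determines, in each market, the advertising rate and the distribution of a user's value $Y_{n,m}\in[-\infty,\infty)$. The value $-\infty$ represents a user with no interest in the content. A click creates the surplus $X_{n,m}=Y_{n,m}+a_m(n)$. A user clicks on the content with the largest utility
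$$Y_{n,m}-p_n(m)=X_{n,m}-r_{n,m}-s_{n,m},$$
provided that this utility is positive.

**Assumption 1.** For each market and each choice of projects, $X_{n,1},\dots,X_{n,M}$ are independent. Each has no atom in $[0,\infty)$, and its tail $x\mapsto\Pr(X_{n,m}>x)$ is log-concave on $[0,\infty)$.

The assumption is in force throughout. It covers exponential, uniform, normal and logistic values, and it gives probability zero to ties that affect a user's choice. The demand $\gamma c_m^v t_n^w e^{-p/\theta}$ of [1], with $\gamma$ and $t_n$ fixed and $c_m$ bounded, is obtained by giving each ISP–CP pair its own market. In [1], rivalry among CPs acts through the dependence of $\gamma$ on $M$. Here it arises from user choice.

### C. Profits and welfare

Let $B_{n,m}$ be the mass of clicks on content $m$ in market $n$. The profits are
$$\Pi_{T_n}=\sum_m s_{n,m}B_{n,m},\qquad \Pi_{C_m}=\sum_n r_{n,m}B_{n,m}-K_m(c_m).$$
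Welfare $W$ is the expected sum of all profits and of the user surplus $\mathrm{UW}\ge0$. Our benchmark is
$$W^*(\lambda)=\sup_c\Big\{\lambda F(c)-\sum_mK_m(c_m)\Big\},\qquad F(c)=\sum_n\mu_n\,\mathbb E\max_m X_{n,m}^+ .$$
In particular, $W^*(1)$ is the first best.

### D. Order of decisions

a) CPs simultaneously choose their projects and their side payments.

b) ISPs observe those choices and set their prices.

c) Users click.

This order differs from [1], where entry comes first and content investment comes last. Our proof uses the fact that a CP can change its project without its rivals revising their payments.

In an *equilibrium*, the ISPs price optimally after every profile of offers, with any tie-breaking rule, and the CPs play a possibly mixed Nash equilibrium of the resulting game. A bar denotes an average over the providers' randomization. For infinite project sets, we assume measurability and finite expected payoffs.

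## III. Analysis of the game

We first look at one CP in one market. We call it the *entrant*, although it may also be an active CP considering another project.

**Proposition 1.** *Consider a market of unit mass and an entrant with surplus $X$. Let the rivals' projects and margins be drawn from any joint distribution, and be observed by the ISP but not by the entrant. Let $V$ be the largest profit that the ISP can make from the rivals alone, with $\bar V<\infty$. Let $y(r)$ be the smallest mass of clicks that the entrant receives at margin $r$ under an optimal ISP response. Then*
$$\sup_{r\ge0}\ r\,\bar y(r)\ \ge\ e^{-2}\,\mathbb E\,(X-e^2\bar V)^+ .\tag{1}$$

*Proof.* See the Appendix. The ISP's pricing problem need not be concave, and we never solve it. We use instead that its optimal value is convex in $r$, with slope $-y(r)$, and that $V$ limits both the utility offered by the rivals and the markups diverted from them. ∎

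In words, rivals can substantially reduce what a good project is assured of earning only if the ISP already earns a lot from them. That profit counts toward welfare, which leads to the main result.

**Proposition 2.** *Under Assumption 1, every equilibrium of the game of Section II satisfies*
$$W\ \ge\ \sum_n\bar\Pi_{T_n}+\sum_m\bar\Pi_{C_m}\ \ge\ W^*(e^{-2}).\tag{2}$$
*For every $\lambda>e^{-2}$ there is an instance with one ISP, one CP and exponential demand in which $W^*(\lambda)>0$ and every equilibrium has $W=0$.*

*Proof.* Fix an equilibrium and put $\bar V_n=\bar\Pi_{T_n}/\mu_n$. Let $c^*$ be any profile of projects, with surpluses $X^*_{n,m}$.

An ISP can always withdraw content $m$. Its expected optimal profit per user from the rivals of $m$ alone is therefore at most $\bar V_n$. CP $m$ can switch to $c^*_m$ and choose, market by market, a margin that nearly attains the supremum in (1). This deviation is unprofitable, so
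$$\bar\Pi_{C_m}\ \ge\ e^{-2}\sum_n\mu_n\,\mathbb E\,(X^*_{n,m}-e^2\bar V_n)^+-K_m(c_m^*).$$
For $b\ge0$ we have $\sum_m(X^*_{n,m}-b)^+\ge\max_m(X^*_{n,m})^+-b$. Summing over $m$ gives
$$\sum_m\bar\Pi_{C_m}\ \ge\ e^{-2}F(c^*)-\sum_n\mu_n\bar V_n-\sum_mK_m(c_m^*).$$
Taking the supremum over $c^*$ proves (2).

For tightness, take a unit mass of users and a single project with tail $e^{-x}$. At margin $r$ the ISP chooses markup $1$, so the CP's revenue is $re^{-1-r}\le e^{-2}$. If the project costs $K\in(e^{-2},\lambda)$, the CP stays out, whereas $W^*(\lambda)=\lambda-K>0$. ∎

Three comments help to interpret the result.

1) The tightness example shows that, with fixed costs, no fraction of $W^*(1)$ can be guaranteed. This is why the benchmark scales the population.

2) Without fixed costs, (2) can give an ordinary ratio. Suppose that $c_m\in[0,1]$, that costs are linear, and that tails are proportional to $c_m^v$ with $0<v<1$, as in [1]. Multiplying all investments by $\lambda^{1/(1-v)}$, for $\lambda\le 1$, amounts to keeping each user's interest in each content with probability $\lambda^{v/(1-v)}$. This preserves at least that fraction of $F$. Hence $W\ge e^{-2/(1-v)}W^*(1)$.

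3) The proof uses only that no CP gains from a fixed deviation. It therefore also covers coarse correlated equilibria among the CPs.

Covering mixed strategies ensures that the result is not vacuous.

**Proposition 3.** *If the project sets are finite, an equilibrium exists.*

*Proof.* We use the theorem of Simon and Zame [18]. It states that if strategy spaces are compact metric, and the payoff correspondence is bounded and upper hemicontinuous with nonempty compact convex values, then some Borel selection of payoffs admits a mixed Nash equilibrium.

Clicks are continuous in margins and markups on the compact range $[0,\infty]$, because ties have probability zero. Profits are continuous too, because log-concave tails decay exponentially. By the maximum theorem, the optimal markups form an upper hemicontinuous correspondence with nonempty compact values. The CP payoffs obtained when ISPs randomize among optimal markups therefore satisfy the hypotheses of [18]. ∎

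## IV. Competition and investment on the ISP side

### A. Competitive access

Competition among ISPs is left open in [1]. We treat the polar case in which it drives all markups to zero.

**Proposition 4.** *If all markups are zero, every equilibrium among the CPs has $W\ge W^*(e^{-1})$. No larger constant is valid.*

*Proof.* Let $u_n$ be the expected surplus of a user of market $n$ in equilibrium. The expected utility that she would get from the rivals of any one CP is at most $u_n$. Appendix G shows that an entrant can then earn at least $e^{-1}\mathbb E(X-eu_n)^+$ per user. Summing as in Proposition 2 gives
$$\sum_m\bar\Pi_{C_m}\ge W^*(e^{-1})-\sum_n\mu_nu_n .$$
The last sum is the expected user surplus, which proves the bound. The previous example shows tightness, since the CP's revenue is now $re^{-r}\le e^{-1}$. ∎

In the worst case, the last-mile monopoly thus costs exactly a factor $e$ in market size.

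### B. Network investment

Suppose now that one ISP owns all the markets. Before stage a), it publicly chooses a network $t$ at a cost $\alpha(t)\ge0$, which is deducted from welfare. The network may affect the masses and the value distributions, so we write $F(t,c)$. Demand is *exponential* if every tail has the form $d\,e^{-x/\theta}$ on $[0,\infty)$, where $d\in[0,1]$ and $\theta>0$ may depend arbitrarily on $(n,m,t,c_m)$.

**Proposition 5.** *With a single ISP and exponential demand, every subgame-perfect equilibrium satisfies*
$$W\ \ge\ \sup_{t,c}\Big\{\frac{F(t,c)}{2e^2}-\sum_mK_m(c_m)-\alpha(t)\Big\}.$$

*Proof.* Fix $t$, a market, and a content with $d>0$ and margin $r$. Given the other markups, let $U$ be a user's utility without this content, and let $R$ be the markup she would then pay. Put
$$A=\mathbb Ee^{-U/\theta},\qquad \rho=\mathbb E[Re^{-U/\theta}]/A,\qquad \kappa=Ae^{-\rho/\theta}>0.$$
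With markup $s$ on the content, the ISP earns $\mathbb ER+dAe^{-(r+s)/\theta}(s-\rho)$ per user. It therefore chooses $s=\theta+\rho\ge\theta$. The content gets $\kappa de^{-1-r/\theta}$ clicks per user, and the other markups maximize $\mathbb ER+\theta\kappa de^{-1-r/\theta}$. By revealed preference, a strictly lower $r$ leads to a weakly higher $\kappa$, whatever the tie-breaking.

The function $re^{-r/\theta}$ has its unique maximum at $\theta$. Suppose that a CP has $r>\theta$ in a market with $d>0$. It then gains strictly by replacing each of its margins by $(1-\varepsilon)\min(r,\theta)$, for small $\varepsilon>0$. Hence $r\le\theta\le s$ on almost every click in equilibrium, and total CP profit is at most the ISP's gross profit.

By (2), that gross profit is at least half of $e^{-2}F(t,c)-\sum_mK_m(c_m)$, for every $c$. The ISP chooses $t$ optimally, so its net profit alone reaches the stated bound. User surplus and expected CP profits are nonnegative. ∎

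Neither restriction can simply be dropped. If $X$ is uniform on $[1,1+\delta]$, a lone CP secures $1-\delta$ and leaves the ISP at most $2\delta$, so a network costing $3\delta$ is not built. If there are many ISPs, each too small to cover a CP's entry cost, it is an equilibrium for none of them to build a costly network.

## V. Comparison with other regimes

We return to given networks and monopolist ISPs.

**Proposition 6.** *Let $\lambda\in(0,1]$ and $\varepsilon>0$. Each of the following regimes has an instance satisfying Assumption 1, with $W^*(\lambda)>0$, and an equilibrium with $W\le\varepsilon W^*(\lambda)$.*

1) *The payment is a fixed function $q=f(a)\le a$ of the advertising rate (neutrality is $f=0$), or it is chosen by CPs subject to $q\ge0$.*

2) *Neutrality, even when the advertising rate exceeds every user's value.*

3) *The ISPs, whose number may be large, simultaneously set the payments before CPs choose their projects.*

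*In 1) and 3), the bound holds in every equilibrium of the instance.*

*Proof.* 1) Take one market of unit mass and one CP, with $a=0$ and tail $e^{-x/\theta}$. Its margin is a fixed number $r\ge0$. Let its project cost $r+1$, and take $\theta>(r+1)/\lambda$. The CP stays out, although $W^*(\lambda)>0$.

2) Take one market of unit mass and $M>2/\lambda$ CPs. Each has one project, with $a=1$ and values uniform on $[0,\delta]$. Fix an optimal ISP response when all are active, and let $K_m$ equal the resulting mass of clicks of CP $m$. It is then an equilibrium for all to enter, with zero profit, and $W\le\delta$. Some $K_m$ is at most $1/M$, so $W^*(\lambda)\ge\lambda/2$. Now take $\delta$ small.

3) This is the commons problem among ISPs observed in [2]. Take $N$ ISPs of mass $1/N$ each and one CP with a fixed advertising rate. Project $c\in[0,1]$ has tail $ce^{-x}$ and cost $c^2/2$, so $W^*(\lambda)=\lambda^2/2$.

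Given margins $r_n$, all markups are $1$ and the CP chooses $c=\frac1{eN}\sum_nz_n$, where $z_n=r_ne^{-r_n}$. The expected profit of ISP $n$ is proportional to
$$e^{-r_n}\Big(r_ne^{-r_n}+\sum_{k\ne n}\bar z_k\Big).$$
One equilibrium is $r_n=1/(N+1)$ for all $n$. In any equilibrium, if $\sum_{k\ne n}\bar z_k\ge1$, this profit is strictly decreasing in $r_n$, so $\bar z_n=0$. It follows that $\sum_n\bar z_n\le1+1/e$, and hence $W\le\bar c\le1/N$. Now take $N$ large. ∎

Part 1) shows that allowing negative payments, as [1] does, is essential to Proposition 2.

## VI. Concluding Comments

Which regime is best in a particular market still depends on its parameters. Within our model, however, a regulator needs none of them to secure $W^*(e^{-2})$: it is enough to let CPs choose the side payments. Neutrality and ISP-chosen payments offer no comparable assurance.

The guarantee concerns total welfare and says nothing about the users' share. We have not compared it with rules based on audited revenues, such as mandatory revenue sharing. Correlated values, imperfect competition among ISPs, and other orders of decisions remain open.

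## Appendix: Proof of the entrant bounds

Parts A–F prove Proposition 1, and Part G completes Proposition 4. The symbols $\mathbb E$ and $\Pr$ refer to a user's values, for fixed rival offers. A bar averages over those offers. The entrant's margins will never depend on the realized offers.

### A. Log-concave tails

For a tail $D$ as in Assumption 1, define
$$I(x)=\int_x^\infty D=\mathbb E(X-x)^+,\qquad \Phi(x)=\sup_{P\ge x}\,(P-x)D(P).$$
Where $D(x)>0$, let $\theta(x)=I(x)/D(x)$. The following facts are standard [19]. For $x\le x'$ and $u\ge0$,
$$D(x'+u)D(x)\le D(x')D(x+u),\tag{3}$$
$$I(x+u)\le I(x)\,e^{-u/\theta(x)},\tag{4}$$
$$D(x+u)\ge D(x)\,\big(1-u/\theta(x)\big),\tag{5}$$
$$I(x)/e\le\Phi(x)\le I(x).\tag{6}$$

Inequality (3) is log-concavity. It makes the continuous function $\theta$ nonincreasing. Since $(\log I)'=-1/\theta$, the function $I$ is log-concave and (4) follows.

Next, $\Lambda(u)=-\log\big(D(x+u)/D(x)\big)$ is convex and vanishes at $0$. Given $X>x$, the variable $\Lambda(X-x)$ is standard exponential. Jensen's inequality gives $\Lambda(\theta(x))\le1$, so $\Lambda(u)\le u/\theta(x)$ for $u\le\theta(x)$. This yields (5) and the left side of (6). The right side is Markov's inequality.

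### B. What the ISP's profit reveals about the rivals

Fix the rivals' offers and put $Z_k=X_k-r_k$. These variables also satisfy Assumption 1. For any markups $(s_k)$, let $U\ge0$ be a user's utility when only the rivals are available. Let $R$ be the markup she then pays, with $R=0$ if she does not click. Put $S=U+R$.

**Lemma 1.** *For all markups, $\mathbb ER\le V$, and:*

(i) *$\mathbb E[\max(R,z)\mathbf 1_{S>z}]\le V$ for $z>0$; in particular, $\Pr(U>z)\le V/z$;*

(ii) *$\mathbb ES\le(1+e)V$;*

(iii) *$\mathbb E[Rf(U)]\le2V\,\mathbb Ef(U)$ for every nonincreasing $f\ge0$.*

*Proof.* The bound on $\mathbb ER$ holds by the definition of $V$.

For (i), raise every markup to $\max(s_k,z)$. A user with $R\ge z$ keeps her choice. A user with $R<z<S$ still gets positive utility from her old choice, so she clicks on something and pays a markup of at least $z$. The new profit is at most $V$.

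For the other two parts we use the threshold of the prophet inequality [20], [21]. Let $\Phi_k$ be the function $\Phi$ for $Z_k$. It is continuous and nonincreasing, so some $\tau\ge0$ solves $\tau=\sum_k\Phi_k(\tau)$. Choose markups $\hat s_k\ge\tau$ attaining $\Phi_k(\tau)$, and let $Q$ be the probability that no $Z_k$ exceeds $\hat s_k$. Each click earns at least $\tau$. Content $k$ earns a further $\hat s_k-\tau$ whenever it alone has positive utility. By independence,
$$V\ge\tau(1-Q)+Q\sum_k\Phi_k(\tau)=\tau .$$
Now $S\le\tau+\sum_k(Z_k-\tau)^+$, so (6) gives (ii).

Finally, $R\le\tau+\sum_k(s_k-\tau)^+\mathbf 1_{Z_k>s_k}$. Given the other values, the $k$th indicator is nondecreasing in $Z_k$, while $f(U)$ is nonincreasing in $Z_k$. Chebyshev's association inequality and independence give
$$\mathbb E[\mathbf 1_{Z_k>s_k}f(U)]\le\Pr(Z_k>s_k)\,\mathbb Ef(U).$$
Hence $\mathbb E[Rf(U)]\le\big(\tau+\sum_k\Phi_k(\tau)\big)\mathbb Ef(U)=2\tau\,\mathbb Ef(U)$, which proves (iii). ∎

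### C. Comparing two margins

From now on, $D$, $I$, $\Phi$ and $\theta$ refer to the entrant. We assume $D(0)>0$, as otherwise there is nothing to prove. Let $\pi$ be the left side of (1).

Suppose that the entrant's margin and the ISP's markup on it add up to $P$. A user then switches to the entrant when $X>P+U$. The entrant receives $G(P)=\mathbb ED(P+U)$ clicks, and the ISP earns
$$\mathbb ER+\mathbb E[(P-r-R)D(P+U)].$$
Let $\Psi(r)$ be the maximum of this expression over the rival markups and over $P\in[0,\infty]$. Allowing $P<r$ does not change the maximum.

As a maximum of affine functions, $\Psi$ is convex, and $-y(r)$ is a subgradient at $r$. For $0<r_1<r_2$, the difference $\Delta=\Psi(r_1)-\Psi(r_2)$ therefore equals $\int_{r_1}^{r_2}y(r)\,dr$. Since $\bar y(r)\le\pi/r$,
$$\bar\Delta\le\pi\log(r_2/r_1).\tag{7}$$

To bound $\Delta$ from below, fix an optimal response at $r_2$. Let $P_0\in[r_2,\infty]$ be its value of $P$, and let $U$, $R$, $S$ and $G$ correspond to its rival markups. At $r_1$ the ISP can keep those markups and either choose any $P$ or exclude the entrant. Thus
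$$\Delta\ge\Big(\mathbb E[(P-r_1-R)D(P+U)]\Big)^+-\mathbb E[(P_0-r_2-R)D(P_0+U)],\tag{8}$$
where the last term is zero if $P_0=\infty$. Taking $P=P_0$ gives
$$\Delta\ge(r_2-r_1)\,G(P_0).\tag{9}$$

### D. A reference price

Let $x^*>0$ maximize $x^2D(x)$. Then $-2/x^*$ is a supergradient of $\log D$ at $x^*$. Call $x\in(0,x^*]$ *good* if
$$D(x+u)\ge D(x)\Big(1-\frac{u}{0.35\,x}\Big)\quad\text{for all }u\ge0 .$$
By (5), $x$ is good whenever $\theta(x)\ge0.35x$, and so all small $x$ are good. By continuity there is a largest good point.

Choose the unit of money so that this point is $2$. Then divide $D$, $I$, $\Phi$, $G$, $\Delta$ and $\pi$ by $D(2)$. This leaves (3)–(9) and the goal $\pi\ge e^{-2}I(e^2\bar V)$ unchanged, so we may assume $D(2)=1$. There are two cases.

- **Case I: $x^*=2$.** Then $D(x)\le e^{2-x}$ for all $x\ge0$, so $\theta(2)\le1$.
- **Case II: $x^*>2$.** No point of $(2,x^*]$ is good, so $\theta(x)<0.35x$ there, and $\theta(2)\le0.7$.

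Put $\eta=1-\theta(2)\in[0,1)$. In both cases the slopes of $\log D$ on $[0,2]$ are at least $-2/x^*\ge-1$, so $D(x)\le e^{2-x}$ for $x\le2$. Hence $I(b)\le e^{2-b}-\eta$ for $b\le2$. For $b\ge2$, (4) gives $I(b)\le e^{2-b}$. It therefore suffices to establish one of
$$\pi\ge e^{-e^2\bar V},\tag{10}$$
$$\pi\ge e^{-e^2\bar V}-\eta/e^2\quad\text{together with}\quad e^2\bar V\le2.\tag{11}$$
Also, because $2$ is good and by (5),
$$D(2+u)\ge1-u/\ell\quad\text{for }u\ge0\text{ and }0<\ell\le\max(0.7,\,1-\eta).\tag{12}$$

**Lemma 2.** *For each pair $(h,T)\in\{(0.5,\,0.964),\ (0.7,\,0.93)\}$ there are margins $0<r_1<r_2$, depending only on $D$, such that $H=2-r_1-\Phi(r_2)$ satisfies $H\ge h$ and $H\ge T\log(r_2/r_1)$.*

*Proof.* In Case I, $\Phi(r)\le e^{1-r}$. The margins $(0.9,\,1.52)$ give $H>0.5054$ and $\log(r_2/r_1)<0.5241$. The margins $(0.8,\,1.7)$ give $H>0.7034$ and $\log(r_2/r_1)<0.7538$. These settle the two pairs.

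In Case II, pick $x\in(2,\min(x^*,2.01)]$. As $x$ is not good, there is $x'>x$ such that $\delta=D(x')/D(x)\in[0,1)$ satisfies $x'-x<0.35x(1-\delta)$. Then $x'<2.7135-0.7035\,\delta$. Since $2.7135<e$,
$$\log x'\le1-0.7035\,\delta/e .$$
If $\delta>0$, the chord of $\log D$ over $[x,x']$ has slope at most $-(1-\delta)/(x'-x)<-1/(0.35x)$. So $D$ decays at least at that exponential rate beyond $x'$, and
$$\Phi(x')\le0.35x\,D(x')/e\le0.7035\,\delta/e .$$
This also holds if $\delta=0$. The margins $(1,x')$ thus give $H\ge\max(0.74,\,\log x')$, which settles both pairs. ∎

### E. Three lower bounds

The first bound handles moderate values of $\bar V$.

**Lemma 3.** *For $\ell=\max(0.7,\,1-\eta)$ and $j\in\{1,2\}$,*
$$\pi\ge0.964\,\big(1-(2+e/\ell)\bar V\big),\tag{13}$$
$$\pi\ge0.93\,\big(1-e^{-j}-j\bar V/0.7\big).\tag{14}$$

*Proof.* Take either pair $(h,T)$ and its margins from Lemma 2. We claim that
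$$\Delta\ge\mathbb E[(H-R)D(2+U)].\tag{15}$$
If $P_0\le2$, then $\Phi(r_2)\ge2-r_2$, so $H\le r_2-r_1$ and (9) gives (15). If $2<P_0<\infty$, then (3) gives $G(P_0)\le D(P_0)G(2)$. The last expectation in (8) is then at most $\Phi(r_2)G(2)$, and the same is true if $P_0=\infty$. So (8) with $P=2$ gives (15).

Let $h\le\ell\le\max(0.7,1-\eta)$, and put $J=\max(R,\min(S,\ell))$. Pointwise,
$$(1-R/h)\,D(2+U)\ \ge\ 1-J/\ell-(1/h-1/\ell)R.\tag{16}$$
To see this, distinguish three cases.

- If $R\ge h$, use $D(2+U)\le1$ and $J\ge R$.
- If $R<h$ and $S\le\ell$, the right side is $1-R/h-U/\ell$, and (12) applies.
- If $R<h$ and $S>\ell$, the right side is nonpositive and the left side is nonnegative.

Since $H\ge h$, we have $H-R\ge H(1-R/h)$. Combining (7), (15) and (16) with $\mathbb ER\le V$ and $\pi\ge0$, we obtain
$$\pi\ge T\Big(1-\overline{\mathbb EJ}/\ell-(1/h-1/\ell)\bar V\Big).\tag{17}$$
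For (13), take $h=0.5$ and use $J\le S$ with Lemma 1(ii).

For (14), take $h=\ell=0.7$ and observe that
$$J\le\ell e^{-j}+\int_{\ell e^{-j}}^{\ell}\max(R,z)\,\mathbf 1_{S>z}\,\frac{dz}{z}.$$
Indeed, if $R>\ell$, the integral equals $jR\ge J$. Otherwise the right side is at least $\min(S,\ell)=J$. Lemma 1(i) now gives $\mathbb EJ\le\ell e^{-j}+jV$, and (17) yields (14). ∎

Lemma 3 loses a few percent, which is too much when $\bar V$ is small and $D$ is nearly exponential. For that situation we take the two margins close together and adapt $P$ to the realized rivals.

**Lemma 4.** *If $\eta<0.3$, then*
$$\pi\ge1-\frac{\eta^2}{5}-\frac{5.72\,\bar V}{1-\eta}.\tag{18}$$

*Proof.* We are in Case I. The argument uses only $\theta(2)\ge1-\eta$, so we may assume $\eta>0$ and obtain $\eta=0$ as a limit. Take $r_1=1$ and $r_2=e^\eta$, and put $\omega=e^\eta-1$.

The function $k(x)=D(x)e^{x-2}$ is log-concave with maximum $1$ at $x=2$, so it is nonincreasing on $[2,\infty)$. For $x\ge2$, therefore,
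$$e^{2-x}-D(x)\le\int_x^\infty e^{2-z}\big(1-k(z)\big)\,dz\le1-\theta(2)\le\eta.\tag{19}$$

Let $C(P)=\mathbb E[RD(P+U)]$. Lemma 1(iii) gives $0\le C\le2VG$. By continuity, some $P_1\in[2,2+2V]$ satisfies $C(P_1)=(P_1-2)G(P_1)$. Write $G_1=G(P_1)$. With $P=P_1$, the first term of (8) equals $G_1$. We claim that
$$\Delta\ge(1-e^{-\omega})\,G_1-\eta\,\mathbb ER.\tag{20}$$

If $P_0\le P_1$, (9) gives $\Delta\ge\omega G_1$, which is enough. If $P_0=\infty$, (8) gives $\Delta\ge G_1$. Otherwise put $\delta=P_0-P_1>0$ and
$$\varepsilon(u)=e^{-\delta}D(P_1+u)-D(P_0+u).$$
Monotonicity of $k$ gives $\varepsilon\ge0$. The bound $k\le1$ and (19), applied at $x=P_0+u$, give $\varepsilon\le\eta$. As $P_0\ge r_2$, the last expectation in (8) is at most
$$e^{-\delta}\big[(P_0-r_2)G_1-C(P_1)\big]+\eta\,\mathbb ER\ =\ e^{-\delta}(1+\delta-\omega)\,G_1+\eta\,\mathbb ER .$$
Since $1+\delta-\omega\le e^{\delta-\omega}$, this proves (20).

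The function $g(\eta)=\exp(1-e^\eta)=e^{-\omega}$ has $g(0)=1$ and $g'(0)=-1$. On $[0,0.3]$ it satisfies
$$0\le g''=\omega(1+\omega)e^{-\omega}\le\omega\le1.2\,\eta .$$
Hence $\eta-\eta^3/5\le1-e^{-\omega}\le\eta$. By (12), $G_1\ge1-(2V+\mathbb EU)/(1-\eta)$. Substituting in (20),
$$\Delta\ge\eta\Big(1-\frac{\eta^2}{5}-\frac{2V+\mathbb ES}{1-\eta}\Big).$$
By Lemma 1(ii), $2V+\mathbb ES\le(3+e)V\le5.72V$. Since $\log(r_2/r_1)=\eta$, inequality (7) gives (18). ∎

**Lemma 5.** *If $\bar V\ge0.4$, then (1) holds.*

*Proof.* Put $b=e^2\bar V>2$. We may assume $D(b)>0$. Then $\theta(b)\le1\le2.5\bar V$, so
$$e^{-2}I(b)\le0.34\,\bar VD(b).$$
Take $r_1=b-7\bar V>0$, $P=b-2\bar V$ and $r_2=b+10\bar V$. By Lemma 1(iii) and (i), the first term of (8) is at least
$$(5\bar V-2V)^+\,G(P)\ \ge\ (5\bar V-2V)^+\Big(1-\frac{V}{2\bar V}\Big)^+D(b).$$
The right side is convex in $V$, being a product of nonnegative nonincreasing convex functions. By Jensen's inequality, its average is at least $1.5\,\bar VD(b)$.

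By (6) and (4), the last expectation in (8) is at most
$$\Phi(r_2)\le I(r_2)\le e^{-4}I(b)\le0.05\,\bar VD(b).$$
Finally, $\log(r_2/r_1)=\log\frac{e^2+10}{e^2-7}<3.81$. So (7) gives $\pi\ge0.38\,\bar VD(b)$. ∎

### F. End of the proof of Proposition 1

It remains to cover $\bar V\le0.4$. In each row of Table I, subtract the required bound from the available one. In the third row, it suffices to do so with $\eta=0.3$.

The difference is concave in $\bar V$ and in $\eta$ separately, so its minimum over the closed range is attained at a corner. The table lists the corner values, rounded down and ordered by $\eta$ and then by $\bar V$. The first value is exactly zero.

**Table I. Verification for $\bar V\le0.4$**

| Range of $\bar V$ | Range of $\eta$ | Available | Required | Difference at the corners |
|---|---|---|---|---|
| $[0,\,0.016]$ | $[0,\,0.3)$ | (18) | (11) | 0, 0.019, 0.022, 0.003 |
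| $[0.016,\,0.07]$ | $[0,\,0.3)$ | (13), $\ell=1-\eta$ | (11) | 0.002, 0.049, 0.025, 0.011 |
| $[0,\,0.07]$ | $[0.3,\,1)$ | (13), $\ell=0.7$ | (11) | 0.004, 0.011 |
| $[0.07,\,0.2]$ | any | (14), $j=2$ | (10) | 0.021, 0.044 |
| $[0.2,\,0.4]$ | any | (14), $j=1$ | (10) | 0.094, 0.004 |

All the differences are nonnegative. Together with Lemma 5, this proves Proposition 1. ∎

### G. The entrant bound under competitive access

With zero markups, the entrant earns $r\,\overline{\mathbb ED(r+U)}$ at margin $r$. Suppose that $\overline{\mathbb EU}\le u$ and $D(0)>0$. We show that some margin earns at least $e^{-1}I(eu)$.

The function $\theta$ is continuous, positive and nonincreasing, and it tends to zero at the end of a bounded support. It therefore has a fixed point. Rescale, as in Part D, so that this point is $1$ and $D(1)=1$. Log-concavity of $I$ gives $I(x)\le e^{1-x}$, so $e^{-1}I(eu)\le e^{-eu}$.

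If $u\le0.9$, take $r=1$. By (5), the entrant earns at least $1-u$. This is at least $e^{-eu}$ at $u=0$ and at $u=0.9$, and hence in between by convexity of the exponential.

If $u>0.9$, put $b=eu>1$ and take $r=b-\sqrt e\,u$. By Markov's inequality, the entrant gets on average at least $(1-e^{-1/2})D(b)$ clicks. It thus earns at least
$$(\sqrt e-1)^2\,u\,D(b)\ \ge\ 0.378\,D(b)\ \ge\ e^{-1}I(b),$$
where the last step uses $I(b)\le\theta(1)D(b)=D(b)$. ∎
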